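# Minimax Regret and Adaptive Bayesian Reconstruction of Gaussian Functional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much accuracy is lost in reconstructing noisy curves because their covariance must be learned. There are $n$ independent centered Gaussian curves of Sobolev smoothness $\alpha\ge1$, each observed at $m\ge2$ times with Gaussian error of known variance. Let $r=2\alpha/(2\alpha+1)$. We prove that the minimax $L_2$ regret, relative to an oracle who knows the covariance, is of order $\min\{m^{-r},n^{-r}m^{-r^2}\}$ when the times are independent and uniform. A common equally spaced grid adds the term $m^{-2\alpha}$. These orders hold for all $n$ and $m$, without logarithmic factors. When $n\ge m^{1-r}$, they are attained using the posterior of a single discrete prior that gives each component its own number of basis functions. The prior uses a bound on the Sobolev radius but does not use $\alpha$. On the grid, every rotation-equivariant procedure based on a nonrandom number of basis coefficients is polynomially slower when, for example, $n\asymp m$.

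**Keywords:** principal components, functional data, curve reconstruction, minimax regret, adaptation.

## 1 Introduction

A main use of functional principal component analysis (FPCA) is the recovery of individual curves from noisy measurements. For Gaussian curves with known covariance, the best reconstruction is a conditional expectation. In practice the covariance is learned from the same curves, either in a preliminary step (Yao et al., 2005) or within a hierarchical model (Yang et al., 2016; Suarez and Ghosal, 2017).

Suarez and Ghosal (2017) represent the covariance through $K$ components and $J$ basis functions. They suggest that $J$ should exceed $K$, and their simulations show better reconstructions when the prior is built from the true covariance. Their convergence theorem treats a fixed finite dimensional model. This leaves two questions. How much is knowledge of the covariance worth? What kind of prior recovers as much of that value as the data allow?

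Sharp nonparametric theory has concentrated on population quantities. These include the mean (Cai and Yuan, 2011), the covariance (Cai and Yuan, 2010; Koltchinskii et al., 2016; Yan and Yao, 2026) and the eigenfunctions (Hall et al., 2006; Bourarach et al., 2026). For the curves themselves, Yao et al. (2005) prove consistency, while Kneip and Liebl (2020) and Hörmann and Jammoul (2022) give upper bounds in related models. In finite dimension, comparison with an oracle who knows the covariance goes back to Efron and Morris (1972). We know of no matching bounds for this comparison with functional data.

In this paper, we obtain such bounds for centered Gaussian curves of Sobolev smoothness $\alpha\geq1$ with known error variance, from two observations per curve to arbitrarily dense sampling. For $\alpha=2$ and independent uniform times, the regret is of order $n^{-4/5}m^{-16/25}$ once $n\ge m^{1/5}$. In that range it is attained by a posterior mean. The regret can be much smaller than $n^{-1}$, whereas the squared $L_2$ error of covariance estimation cannot.

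Section 2 collects background material. Section 3 specifies the model and the prior. Section 4 states and proves the results, and Section 5 discusses their scope.

## 2 Background

Let $h_1=1$ and $h_j(t)=\sqrt2\cos(\pi(j-1)t)$, $j\ge2$, be the cosine basis of $L_2[0,1]$. Write $\|\cdot\|$ for the $L_2$ norm, $f_j=\langle f,h_j\rangle$, and $P_q$ for the projection on $h_1,\ldots,h_q$. For $\alpha\ge1$, put $\|f\|_{(\alpha)}^2=\sum_jj^{2\alpha}f_j^2$. This is a Sobolev norm of the even periodic extension of $f$. We use the standard inequalities

$$\|f\|_\infty\le2\|f\|_{(1)},\quad \|f'\|\le\pi\|f\|_{(1)},\quad \|f-P_qf\|_\infty^2\le \tfrac2q\|f\|_{(1)}^2,\quad \|f^2\|_{(\alpha)}\le C_\alpha\|f\|_{(\alpha)}^2. \tag{1}$$

The first two, with $\|g\|_{(1)}\le\|g\|+\|g'\|/\pi$, show that $C_1=6$ is admissible.

The functions $h_1,\ldots,h_m$ are orthonormal for the empirical measure of the grid $t_l=(l-\frac12)/m$, $1\le l\le m$. Let $\mathcal I$ be interpolation of grid values in their span, so that $\|\mathcal Iy\|^2=|y|^2/m$. On the grid, $\cos(\pi(2pm\pm q)t)=(-1)^p\cos(\pi qt)$ and $h_{m+1}=0$. Applying the Cauchy–Schwarz inequality to the aliased coefficients gives

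$$\|\mathcal If\|_{(\alpha)}\le2\|f\|_{(\alpha)},\qquad \|f-\mathcal If\|\le2m^{-\alpha}\|f\|_{(\alpha)}. \tag{2}$$

Let $\mathcal K(\alpha,R)$ be the set of covariance functions of centered Gaussian processes $X$ with $\mathrm E\|X\|_{(\alpha)}^2\le R^2$. No eigengap is assumed. Mercer's theorem represents a member of this class as $\sum_kw_k\otimes w_k$, where $w_k=\sqrt{\lambda_k}\phi_k$ and $\lambda_1\ge\lambda_2\ge\cdots$. Then

$$\sum_k\|w_k\|_{(\alpha)}^2\le R^2,\qquad \lambda_k\lesssim k^{-2\alpha-1}. \tag{3}$$

The second bound follows from $\sum_{k>q}\lambda_k\le\mathrm E\|X-P_qX\|^2\le R^2q^{-2\alpha}$.

Throughout, the constants in $\lesssim$ and $\asymp$, and constants $c,C$, depend only on $\alpha$ and $R$. The operator and Frobenius (or Hilbert–Schmidt) norms are $\|\cdot\|_{op}$ and $\|\cdot\|_F$.

## 3 Model and Prior Specification

### 3.1 Observations and Regret

Let $X_1,\ldots,X_n$ be independent centered Gaussian processes with covariance $\kappa_0\in\mathcal K(\alpha,R)$. We observe the times $T_i=\{t_{i1},\ldots,t_{im}\}$ and the vectors $Y_i$ with entries

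$$Y_{il}=X_i(t_{il})+e_{il},\qquad e_{il}\overset{iid}{\sim}N(0,1).$$

The error variance is known and has been scaled to one. Curves, times and errors are independent. In the *independent design*, the $t_{il}$ are independent and uniform on $[0,1]$. In the *common design*, $t_{il}=(l-\frac12)/m$.

For a finite set $A$ of distinct times, put $\Gamma_0(A)=\kappa_0(A,A)+I$. The oracle reconstruction is

$$\tilde X_i(t)=\kappa_0(t,T_i)\Gamma_0(T_i)^{-1}Y_i,$$

which is the conditional expectation of $X_i(t)$ given all the data. The regret of any estimator $\hat X=(\hat X_1,\ldots,\hat X_n)$ is therefore

$$\mathrm{Reg}(\hat X,\kappa_0)=\frac1n\sum_i\big\{\mathrm E\|\hat X_i-X_i\|^2-\mathrm E\|\tilde X_i-X_i\|^2\big\}=\frac1n\sum_i\mathrm E\|\hat X_i-\tilde X_i\|^2. \tag{4}$$

The same identity holds for each basis coefficient separately.

### 3.2 Prior

A parameter $\theta$ consists of an integer $K\ge0$ and, for $k=0,\ldots,K$, integers $J_k\ge1$, $g_k\ge0$ and $z_{k1},\ldots,z_{kJ_k}$. Define

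$$f_k=2^{-g_k}\sum_{j\le J_k}z_{kj}h_j,\qquad \kappa_\theta=\sum_{k=1}^Kf_k\otimes f_k,\qquad V_\theta=f_0 .$$

Under $\theta$, the curves are Gaussian with covariance $\kappa_\theta$, and an observation at $t$ has total variance $V_\theta(t)$. Thus the covariance matrix $\Gamma_\theta(A)$ has diagonal entries $V_\theta(t)$ and off-diagonal entries $\kappa_\theta(s,t)$. The separate function $V_\theta$ absorbs the variance of components too weak to be estimated.

Let $\Theta$ be the set of $\theta$ satisfying

$$\sum_{k=1}^K\|f_k\|_{(1)}^2\le(2R+1)^2,\qquad \|V_\theta\|_{(1)}\le2+24R^2,\qquad \inf_t\{V_\theta(t)-\kappa_\theta(t,t)\}\ge\tfrac12 .$$

The prior on $\Theta$ is proportional to $e^{-2\ell(\theta)}$, where

$$\ell(\theta)=\sum_{k=0}^K\Big[g_k+\sum_{j\le J_k}\{3+2\log(1+|z_{kj}|)\}\Big].$$

Before restriction to $\Theta$, this makes $K$, $J_k$ and $g_k$ geometric, and gives the $z_{kj}$ probabilities proportional to $(1+|z|)^{-4}$. The prior does not depend on $n$, $m$ or $\alpha$. Since $e^{-3}\sum_z(1+|z|)^{-2}<1/8$, summing geometric series gives

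$$\sum_\theta e^{-\ell(\theta)}\le1. \tag{5}$$

Discrete priors were used to attain optimal rates by Ghosal et al. (2000), and heavy tails are used for adaptation by Agapiou and Castillo (2024).

### 3.3 Reconstruction

Let $\Pi$ be the posterior distribution of $\theta$, and define $\hat X_i^{B}=\sum_\theta\Pi(\theta)\hat X_{i\theta}$, where

$$\hat X_{i\theta}=\begin{cases}\kappa_\theta(\cdot,T_i)\Gamma_\theta(T_i)^{-1}Y_i,&\text{independent design},\\ \mathcal I\big(Y_i-\Gamma_\theta(T_i)^{-1}Y_i\big),&\text{common design}.\end{cases}$$

In the independent design, $\hat X_i^B$ is the posterior mean of $X_i$. In the common design, the data are denoised at the known error variance and then interpolated.

## 4 Asymptotic Results

Fix $\alpha\ge1$ and $R>0$, and put

$$r=\frac{2\alpha}{2\alpha+1},\qquad \rho_{n,m}=\min\{m^{-r},\,n^{-r}m^{-r^2}\}.$$

**Theorem 1.** *In the model of Section 3.1, for all $n\ge1$ and $m\ge2$,*

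$$\inf_{\hat X}\sup_{\kappa_0\in\mathcal K(\alpha,R)}\mathrm{Reg}(\hat X,\kappa_0)\asymp\begin{cases}\rho_{n,m},&\text{independent design},\\ \rho_{n,m}+m^{-2\alpha},&\text{common design}.\end{cases}$$

*In both designs, the largest oracle risk $\mathrm E\|\tilde X_1-X_1\|^2$ over $\mathcal K(\alpha,R)$ is of order $m^{-r}$.*

In the independent design, the minimax regret is therefore negligible compared with the largest oracle risk if and only if $n/m^{1/(2\alpha+1)}\to\infty$. The common design requires $m\to\infty$ as well.

**Theorem 2.** *If $m\ge2$ and $n\ge m^{1-r}$, then $\hat X^B$ attains the orders in Theorem 1, uniformly over $\mathcal K(\alpha,R)$, in both designs.*

The condition $n\ge m^{1/3}$ suffices for every $\alpha\ge1$. When $n<m^{1-r}$, smoothing each curve separately already attains the minimax order.

For the last result, consider the common design and fix a nonrandom $q\le m$. Let $Z$ be the $q\times n$ matrix with entries $Z_{ji}=m^{-1/2}\sum_lY_{il}h_j(t_l)$. Call $\hat X$ *isotropic* if $\hat X_i=\sum_{j\le q}\psi_{ji}(Z)h_j$, where $\psi(OZ)=O\psi(Z)$ for every orthogonal $q\times q$ matrix $O$. This covers projection followed by PCA, with any rule based on the sample eigenvalues for selecting or shrinking components. It also covers posterior means under orthogonally invariant priors on the $q\times q$ coefficient covariance, whatever the prior on the rank.

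**Theorem 3.** *In the common design with $n\ge m^{1-r}$, every isotropic estimator, for every $q$, satisfies*

$$\sup_{\kappa_0\in\mathcal K(\alpha,R)}\mathrm{Reg}(\hat X,\kappa_0)\gtrsim m^{-r}\Big(\frac{m^{1-r}}n\Big)^{r'},\qquad r'=\frac{2\alpha(4\alpha+1)}{8\alpha^2+8\alpha+1}<r.$$

In this range, $\rho_{n,m}$ is the same expression with $r$ in place of $r'$. For $n\asymp m$ the grid term $m^{-2\alpha}$ is negligible, so isotropic estimators lose a power of $n$. For $\alpha=2$, the two exponents are $4/5$ and $36/49$.

### 4.1 Proofs

Set

$$d=\lfloor m^{1/(2\alpha+1)}\rfloor,\qquad J=\big\lfloor\{m(n+d)/d\}^{1/(2\alpha+1)}\big\rfloor .$$

Then $J\ge d$ and $J^{-2\alpha}\asymp\rho_{n,m}$. If $n\ge d$, also $dJ\asymp nm\rho_{n,m}$. Informally, $d$ components exceed the noise level within a curve, and each needs $J$ coefficients.

Fix $\theta\in\Theta$ and put $v=4+48R^2$. For every set $A$, we have $\Gamma_0(A)\succeq I$ and $\Gamma_\theta(A)\succeq I/2$, and both matrices have diagonal entries at most $v$. Let $p_0,p_\theta$ be the corresponding centered normal densities. Suppressing $A$ when it is clear, write

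$$B_0=\Gamma_0^{-1},\quad B_\theta=\Gamma_\theta^{-1},\quad G=\tfrac12(B_0+B_\theta),\quad \bar\Gamma=\tfrac12(\Gamma_0+\Gamma_\theta),\quad \Delta_A=\Gamma_0-\Gamma_\theta .$$

The Bhattacharyya divergence is

$$D(A)=-\log\int\sqrt{p_0p_\theta}=\tfrac12\log\det\bar\Gamma-\tfrac14\log\det\Gamma_0-\tfrac14\log\det\Gamma_\theta . \tag{6}$$

It increases with $A$ by data processing.

The function $e^{D}\sqrt{p_0p_\theta}$ is the $N(0,G^{-1})$ density. Hence, for any matrix $L$, with $M=LG^{-1}L'$ and $0\le c\|M\|_{op}\le1/4$,

$$\mathrm E\big[e^{c|LY|^2}\sqrt{p_\theta/p_0}(Y)\big]=e^{-D}\det(I-2cM)^{-1/2}\le e^{-D+2c\operatorname{tr}M}, \tag{7}$$

where $Y\sim p_0$.

We also use the following bound. If $\Omega_0\succeq I$ and $\Omega_1\succeq I/2$, then $x-1-\log x\le x-2+x^{-1}$ gives

$$\mathrm{KL}\big(N(0,\Omega_0),N(0,\Omega_1)\big)\le\tfrac12\operatorname{tr}\{\Omega_1^{-1}(\Omega_0-\Omega_1)\Omega_0^{-1}(\Omega_0-\Omega_1)\}\le\|\Omega_0-\Omega_1\|_F^2 . \tag{8}$$

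**Lemma 1.** *Let $M_0=(B_0-B_\theta)G^{-1}(B_0-B_\theta)$ and $\delta_j=D(A)-D(A\setminus\{j\})$.*

*(a) $\|M_0\|_{op}\le8$ and $\operatorname{tr}M_0\le32D(A)$.*

*(b) $0\le\delta_j\le v$ and $\sum_{j\in A}\delta_j\le4vD(A)$.*

*(c) $c|A|^{-4}\|\Delta_A\|_F^2\le D(A)\le\|\Delta_A\|_F^2$.*

*Proof.* Put $F=\frac12G^{-1/2}(B_0-B_\theta)G^{-1/2}$. Then $B_0=G^{1/2}(I+F)G^{1/2}$ and $B_\theta=G^{1/2}(I-F)G^{1/2}$, so $\|F\|_{op}<1$. Moreover,

$$D=-\tfrac14\log\det(I-F^2)\ge\tfrac14\operatorname{tr}F^2,\qquad M_0=4G^{1/2}F^2G^{1/2}=4(G-\bar\Gamma^{-1}).$$

Since $\|G\|_{op}\le2$, part (a) follows.

Deleting the point $j$ multiplies $\det\Gamma$ by $(\Gamma^{-1})_{jj}$. By (6), concavity of the logarithm, and $(\bar\Gamma^{-1})_{jj}\ge1/v$,

$$\delta_j\le\tfrac12\log\frac{G_{jj}}{(\bar\Gamma^{-1})_{jj}}\le\frac v8(M_0)_{jj}.$$

Now (a) implies (b).

The upper bound in (c) follows from $D\le\mathrm{KL}$ and (8). For the lower bound, use $\Delta_A=\Gamma_0(B_\theta-B_0)\Gamma_\theta$, which gives $\|\Delta_A\|_F\le4(v|A|)^2\|F\|_F$. □

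Part (b) says that $D$ is self-bounding, in the spirit of Boucheron et al. (2000). Consequently, a random half of a design retains a fixed fraction of the divergence.

**Lemma 2.** *There is $c_1>0$ such that, whenever $m\ge2$, $|S|=2m$ and $T$ is a uniformly chosen $m$-subset of $S$,*

$$\mathrm Ee^{-D(T)}\le e^{-c_1D(S)}.$$

*In particular, $\mathrm ED(T)\ge c_1D(S)$.*

*Proof.* Let $a=4ve^v$. Starting from $A_{2m}=S$, obtain $A_{k-1}$ by deleting a uniformly chosen point of $A_k$. For $0<\lambda\le1$, Lemma 1(b) gives

$$\mathrm E[e^{-\lambda D(A_{k-1})}\mid A_k]\le e^{-\lambda D(A_k)}\{1+\lambda aD(A_k)/k\}\le e^{-\lambda(1-a/k)D(A_k)}.$$

If $m\ge2a$, iteration proves the claim, because $\prod_{k=m+1}^{2m}(1-a/k)\ge4^{-a}$.

If $m<2a$, then $D(T)$ is bounded. Each point and each pair of points in $S$ belongs to $T$ with probability at least $1/6$. Lemma 1(c) gives $\mathrm ED(T)\gtrsim D(S)$, and so $\mathrm Ee^{-D(T)}\le1-cD(S)$.

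The last assertion follows from Jensen's inequality. □

The next lemma relates the divergence to prediction at unobserved times.

**Lemma 3.** *Let $T,U$ be disjoint. Put*

$$L=\kappa_\theta(U,T)B_\theta(T)-\kappa_0(U,T)B_0(T),\qquad M=LG(T)^{-1}L'.$$

*Let $\Xi$ be the conditional covariance of the $U$-coordinates given the $T$-coordinates under $N(0,\bar\Gamma(T\cup U))$. Then*

$$\|M\|_{op}\le4\|\Xi\|_{op},\qquad \operatorname{tr}M\le8\|\Xi\|_{op}\{D(T\cup U)-D(T)\}.$$

*Proof.* For $a\in\{0,\theta\}$, let $H_a$ and $\Xi_a$ be the regression matrix and conditional covariance under $\Gamma_a$. For any $H$, the residual $Y_U-HY_T$ has covariance $\Xi_a+(H-H_a)\Gamma_a(T)(H-H_a)'$. Average over $a$ and complete the square in $H$. This gives

$$\Xi=\tfrac12(\Xi_0+\Xi_\theta)+\tfrac14M,$$

which proves the first bound. By (6) and concavity of $\log\det$,

$$D(T\cup U)-D(T)\ge\tfrac12\log\det\Xi-\tfrac12\log\det(\Xi-\tfrac14M)\ge\tfrac18\operatorname{tr}(\Xi^{-1}M). \qquad\square$$

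Let $Q_{i\theta}=(p_\theta/p_0)(Y_i)$, with densities taken at $T_i$, and let $Q_\theta=\prod_iQ_{i\theta}$. Put $\mathcal Z=\sum_{\theta\in\Theta} e^{-2\ell(\theta)}Q_\theta$ and

$$\mathcal C=\inf_{\theta\in\Theta}\{\ell(\theta)-\mathrm E\log Q_\theta\}.$$

The following inequality is a version of arguments of Barron and Cover (1991) and Zhang (2006).

**Lemma 4.** *Let $\xi_{i\theta}\ge0$ be functions of the data of curve $i$ and of auxiliary variables, with all of these independent across $i$. If $\mathrm E[e^{\xi_{i\theta}}Q_{i\theta}^{1/2}]\le1$ for all $i,\theta$, then*

$$\mathrm E\sum_\theta\Pi(\theta)\sum_i\xi_{i\theta}\le\mathcal C.$$

*Proof.* We have $e^{-\ell(\theta)}Q_\theta^{1/2}=\{\mathcal Z\Pi(\theta)\}^{1/2}\ge\mathcal Z^{1/2}\Pi(\theta)$. Hence

$$\sum_\theta e^{-\ell(\theta)}Q_\theta^{1/2}e^{\sum_i\xi_{i\theta}}\ge\mathcal Z^{1/2}\exp\Big\{\sum_\theta\Pi(\theta)\sum_i\xi_{i\theta}\Big\}.$$

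The left side has expectation at most one by (5). Take logarithms and expectations, and bound $\mathcal Z$ below by any one of its terms. □

**Lemma 5.** *If $n\ge d$, then $\mathcal C\lesssim dJ$ in both designs, uniformly over $\mathcal K(\alpha,R)$.*

*Proof.* If $J$ is bounded by a constant, so are $n$ and $m$, and the choice $K=0$, $V_\theta=1$ suffices. We may therefore assume that $J$ exceeds a large constant.

In the common design, replace $\kappa_0$ by the covariance of $\mathcal IX_1$. This leaves the law of the data unchanged and, by (2), at most doubles $R$. In either design, take the representation (3) and set $V_0=1+\sum_kw_k^2$. By (1), $\|V_0\|_{(\alpha)}\lesssim1$ and $\|V_0\|_{(1)}\le1+24R^2$.

*Construction.* Put

$$\gamma=1+\frac1{4\alpha},\qquad d_l=d2^l,\qquad q_l=\lceil J2^{-\gamma l}\rceil .$$

Let $l_*\ge0$ be the largest $l$ with $J2^{-\gamma l}\ge d_l$, and take $K=d_{l_*}$. Let $W_0$ have columns $w_1,\ldots,w_d$. For $l\ge1$, let $W_l$ have columns $w_k$, $d_{l-1}<k\le d_l$.

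Fix a small constant $c_*>0$. For $l\le l_*$, let $\eta_l$ be the largest integer power of two such that

$$\eta_l^2\le c_*4^{-l}q_l^{-2\alpha}/(d_lq_l).$$

Round each coefficient of $P_{q_l}W_l$ independently and without bias to an adjacent multiple of $\eta_l$. Coefficients already on this lattice are left unchanged. Write the result as $\check W_l=P_{q_l}W_l+N_l$, and use its columns as the $f_k$. Obtain $V_\theta$ in the same way from $P_JV_0$, with squared mesh between $c_*J^{-2\alpha-1}/4$ and $c_*J^{-2\alpha-1}$.

*Membership in $\Theta$.* For every outcome, $\|N_l\|_F^2\le c_*4^{-l}q_l^{-2\alpha}$. As $\alpha\ge1$, the squared $\|\cdot\|_{(1)}$ norms of the columns of $N_l$ sum to at most $c_*4^{-l}$. The same bound, with $l=0$, holds for the rounding error of $V_\theta$. This gives the two norm constraints.

Maximality of $l_*$ gives $J\le(2K)^{1+\gamma}$, and $q_l\ge K$ for $l\le l_*$. By (1), both $\sup_t\sum_{k\le K}(f_k-w_k)^2(t)$ and $\|V_\theta-V_0\|_\infty$ are therefore arbitrarily small when $c_*$ is small and $J$ is large. Since $V_0-\sum_{k\le K}w_k^2\ge1$, the third constraint follows.

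*The size of $\ell(\theta)$.* Let $a_{kj}=j^\alpha|\langle w_k,h_j\rangle|$. In group $l$,

$$\log(1+|z_{kj}|)\lesssim1+l+\log(q_l/j)+a_{kj}(d_lq_l)^{1/2}.$$

We have $\sum_{j\le q_l}\log(q_l/j)\le q_l$ and $\sum_{k,j} a_{kj}^2\lesssim1$. By the Cauchy–Schwarz inequality, the coefficients of this group contribute $O((1+l)d_lq_l)$. These contributions sum to $O(dJ)$ because $\gamma>1$. Similarly, the coefficients of $V_\theta$ contribute $O(J)$. Finally, $g_k\lesssim\log(2J)$ and $K^2\le dJ$. Thus $\ell(\theta)\lesssim dJ$.

*The divergence.* Reveal the $d$ standard normal scores multiplying $W_0$ in the true model and $\check W_0$ in the approximation. This can only increase the Kullback–Leibler divergence. The conditional covariances are at least $I$ and $I/2$, so (8) applies. Put

$$\Psi=\sum_{k>d}w_k\otimes w_k-\sum_{d<k\le K}f_k\otimes f_k .$$

The conditional means differ through $W_0-\check W_0$. The conditional covariances differ by $\Psi$ off the diagonal and by $V_0-V_\theta-|W_0(t)|^2+|\check W_0(t)|^2$ on it. Averaging over the times, we get

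$$-\mathrm E\log Q_{1\theta}\lesssim m\|W_0-\check W_0\|_F^2+m\|V_0-V_\theta\|^2+m^2\|\Psi\|_F^2 . \tag{9}$$

This also holds in the common design. There the $w_k$ and $f_k$ lie in the span of $h_1,\ldots,h_m$, where empirical and $L_2$ norms agree. The function $V_0-V_\theta$ lies in the span of $h_1,\ldots,h_{2m-1}$, where the squared empirical norm is at most twice the squared $L_2$ norm.

The first two terms of (9) are $O(mJ^{-2\alpha})$. For $1\le l\le l_*$, (3) gives $\|W_l\|_{op}^2\lesssim d_l^{-2\alpha-1}$, and

$$\|W_lW_l'-\check W_l\check W_l'\|_F\le2\|W_l\|_{op}\{\|W_l-P_{q_l}W_l\|_F+\|N_l\|_F\}+\|N_lN_l'\|_F .$$

The entries of $N_l$ are independent and centered, and $q_l\ge d_l$. Therefore

$$\mathrm E\|N_lN_l'\|_F^2\le2\eta_l^4d_lq_l^2\lesssim d_l^{-2\alpha-1}q_l^{-2\alpha}.$$

It follows that, on average over the rounding,

$$\mathrm E\|W_lW_l'-\check W_l\check W_l'\|_F^2\lesssim d_l^{-2\alpha-1}q_l^{-2\alpha}\lesssim m^{-1}J^{-2\alpha}2^{-l/2}.$$

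The omitted components satisfy $\sum_{k>K}\lambda_k^2\lesssim K^{-4\alpha-1}\lesssim m^{-1}J^{-2\alpha}$, since $K\gtrsim J2^{-\gamma l_*}$. Minkowski's inequality now gives $\mathrm E\|\Psi\|_F^2\lesssim m^{-1}J^{-2\alpha}$. Some outcome of the rounding thus has $-\mathrm E\log Q_\theta\lesssim nmJ^{-2\alpha}\asymp dJ$. □

*Proof of Theorem 2.* By Lemma 5, $\mathcal C/(nm)\lesssim\rho_{n,m}$. By convexity, it suffices to bound the posterior average of $\|\hat X_{i\theta}-\tilde X_i\|^2$.

*Common design.* By (7) and Lemma 1(a), Lemma 4 applies to $\xi_{i\theta}=|(B_\theta-B_0)Y_i|^2/64$. On the grid, $\tilde X_i=Y_i-B_0Y_i$. Hence

$$\|\hat X_{i\theta}-\tilde X_i\|^2\le\frac2m|(B_\theta-B_0)Y_i|^2+2\|\tilde X_i-\mathcal I\tilde X_i\|^2 .$$

Jensen's inequality gives $\mathrm E\|\tilde X_i\|_{(\alpha)}^2\le R^2$, so (2) completes this case.

*Independent design.* For each curve, introduce a set $U_i$ of $m$ further independent uniform times, and put

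$$\Lambda_{i\theta}=\sum_{u\in U_i}\{\hat X_{i\theta}(u)-\tilde X_i(u)\}^2=|LY_i|^2,$$

with $L$ as in Lemma 3. Given the data, $\Lambda_{i\theta}$ has mean $m\|\hat X_{i\theta}-\tilde X_i\|^2$. Given $S=T_i\cup U_i$, the set $T_i$ is a uniform $m$-subset of $S$. We also have the crude bound

$$\|\hat X_{i\theta}\|_\infty^2+\|\tilde X_i\|_\infty^2\lesssim|Y_i|^2, \tag{10}$$

because $|\kappa_\theta(t,T_i)B_\theta Y_i|^2\le\kappa_\theta(t,t)Y_i'B_\theta Y_i$, and likewise for $\kappa_0$. We distinguish two cases, dropping the index $i$ from $T_i$ and $U_i$.

*Case 1: $m\ge256\log^2n$.* Divide $[0,1]$ into $p=\lfloor\sqrt m\rfloor$ equal cells. Let $\mathcal G_i$ be the event that every cell contains at least $m/(2p)$ points of $T$ and at most $2m/p$ points of $U$. Chernoff's bound gives $\mathrm P(\mathcal G_i^c)\le2\sqrt m\,e^{-\sqrt m/8}$.

The matrix $\bar\Gamma$ is the covariance of a process $\bar X$ with $\mathrm E\|\bar X\|_{(1)}^2\lesssim1$, observed with independent errors of variance at most $v$. Predict each $U$-coordinate by the average of the $T$-coordinates in its cell. On $\mathcal G_i$, the noise part of the prediction error has covariance of operator norm at most $5v$. The signal part has total variance at most $2mp^{-2}\mathrm E\|\bar X'\|^2\lesssim1$. The conditional covariance $\Xi$ is no larger than this error covariance, so $\|\Xi\|_{op}\lesssim1$ on $\mathcal G_i$.

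For a sufficiently small $c$, (7) and Lemmas 3 and 2 now give

$$\mathrm E\big[e^{c\Lambda_{i\theta}1_{\mathcal G_i}}Q_{i\theta}^{1/2}\big]\le\mathrm Ee^{-D(T)+c_1D(S)}\le1 .$$

Lemma 4 and (10) bound the regret by a constant times $\mathcal C/(nm)+m\mathrm P(\mathcal G_1^c)$. The last term is $O(1/(nm))$, which is $O(\rho_{n,m})$.

*Case 2: $m<256\log^2n$.* By (10), we may assume that $n$ is large. For a small constant $c_0$, let $\mathcal N$ be the set of $\theta\in\Theta$ with

$$\max\{\|\kappa_\theta-\kappa_0\|_\infty,\|V_\theta-V_0\|_\infty\}\le c_0m^{-2},$$

where $V_0(t)=1+\kappa_0(t,t)$.

Suppose that $\theta\in\mathcal N$. Since $\|\Xi\|_{op}\le mv$, Lemmas 1(c) and 3 give $D(S)\le1$ and $\operatorname{tr}M\le1$. Next apply Lemma 3 to one point $u\in U$ at a time. Exchangeability, Lemma 1(b) and Lemma 2 yield

$$\mathrm E\operatorname{tr}M\le8vm\,\mathrm E\{D(T\cup\{u\})-D(T)\}\le32v^2\,\mathrm ED(T\cup\{u\})\le\frac{32v^2}{c_1}\mathrm ED(T).$$

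For small $c$, (7) therefore gives

$$\mathrm E[e^{c\Lambda_{i\theta}}Q_{i\theta}^{1/2}]\le1-\tfrac12\mathrm ED(T)+4c\,\mathrm E\operatorname{tr}M\le1 .$$

Lemma 4, applied to $\xi_{i\theta}=c\Lambda_{i\theta}1\{\theta\in\mathcal N\}$, shows that $\mathcal N$ contributes $O(\rho_{n,m})$ to the regret.

It remains to control $\mathcal N^c$. By (1), $\kappa_\theta-\kappa_0$ and $V_\theta-V_0$ are uniformly Hölder of order $1/2$. For $\theta\notin\mathcal N$, the sum of their squared $L_2$ norms is thus at least $cm^{-12}$. Monotonicity of $D$ and Lemma 1(c), applied to two of the times, give $\mathrm EQ_\theta^{1/2}\le e^{-\tau}$ with $\tau=cnm^{-12}$. Also,

$$\Pi(\mathcal N^c)\le\Pi(\mathcal N^c)^{1/2}\le\mathcal Z^{-1/2}\sum_{\theta\notin\mathcal N}e^{-\ell(\theta)}Q_\theta^{1/2},$$

and the sum has expectation at most $e^{-\tau}$.

Let $\theta^*$ be the parameter constructed in Lemma 5. For large $n$, we have $2\ell(\theta^*)-\mathrm E\log Q_{\theta^*}\le\tau/4$, because $dJ\asymp n^{1-r}m^{1-r^2}$. Since $|\log Q_{i\theta^*}|\lesssim m+|Y_i|^2$, Chebyshev's inequality gives $\mathrm P(\mathcal Z<e^{-\tau/2})\lesssim nm^2/\tau^2$. Hence

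$$\mathrm E\Pi(\mathcal N^c)\lesssim m^{26}/n+e^{-3\tau/4}\lesssim(\log n)^{52}/n .$$

Fix $s\in(r,1)$. By (10) and Hölder's inequality, $\mathcal N^c$ contributes at most $Cm\{\mathrm E\Pi(\mathcal N^c)\}^{s}$. This is $O(\rho_{n,m})$, as $m$ is at most polylogarithmic in $n$. □

*Proof of Theorem 1.* The estimator $\sum_{j\le d}\{m^{-1}\sum_lY_{il}h_j(t_{il})\}h_j$ has risk $O(d/m+d^{-2\alpha})=O(m^{-r})$. In the common design this uses (2). This bounds both the oracle risk and the minimax regret, and Theorem 2 supplies the remaining upper bounds.

Put $a^2=R^2/(2m)$. For $\kappa_0=a^2\sum_{k\le d}h_k\otimes h_k$, the oracle risk given the times is $a^2\operatorname{tr}(I+a^2H'H)^{-1}$, where $H=(h_k(t_{1l}))$. Since $\operatorname{tr}H'H\le2md$, this is at least $a^2d/(1+R^2)\asymp m^{-r}$.

For the regret, let $b^2=c_2/\{m(n+d)\}$. For signs $\epsilon=(\epsilon_{kj})$ and independent standard normal scores $\zeta_{ik}$, define

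$$X_i=\sum_{k\le d}\zeta_{ik}\Big(ah_k+b\sum_{J<j\le2J}\epsilon_{kj}h_j\Big).$$

Its covariance belongs to $\mathcal K(\alpha,R)$ when $c_2$ is small. In the common design, assume for now that $2J\le m$. We compare errors for the coefficients $X_{ij}=b\sum_k\zeta_{ik}\epsilon_{kj}$, $J<j\le2J$, each of which has variance $db^2$.

The oracle knows $g=\sum_{k\le d}\epsilon_{kj}h_k$ and can form $m^{-1}\sum_lY_{il}g(t_{il})$. This statistic has covariance $abd$ with $X_{ij}$ and variance at most $d\{a^2+(1+4R^2)/m\}$. Its best linear multiple shows that

$$\mathrm E(\tilde X_{ij}-X_{ij})^2\le(1-\beta)db^2,\qquad \beta=R^2/(9R^2+2). \tag{11}$$

Now make the signs independent and uniform, and reveal the $n\times d$ score matrix $\zeta$ to the statistician. Let $\bar\epsilon$ be the posterior mean of $\epsilon$. Condition on $\zeta$ and the times. Comparison with the Gaussian law having $b=0$ bounds the mutual information between $\epsilon$ and the observations by $b^2mJ\|\zeta\|_F^2$. By independence of the signs and Pinsker's inequality, the conditional expectation of $\|\bar\epsilon\|_F^2$ is at most twice this amount. Every estimator therefore satisfies

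$$\begin{aligned}\sum_{i,j}\mathrm E(\hat X_{ij}-X_{ij})^2&\ge nJdb^2-b^2\mathrm E\|\zeta\bar\epsilon\|_F^2\\&\ge nJdb^2-2b^4mJ\,\mathrm E\big[\|\zeta\|_{op}^2\|\zeta\|_F^2\big]\ge(1-Cc_2)nJdb^2 .\end{aligned}$$

The last step uses the Gaussian moment bounds $\mathrm E\|\zeta\|_{op}^4\lesssim(n+d)^2$ and $\mathrm E\|\zeta\|_F^4\le3n^2d^2$. Choose $Cc_2\le\beta/2$. By (11) and the coefficientwise form of (4), the regret averaged over $\epsilon$ is at least $\beta Jdb^2/2\asymp\rho_{n,m}$.

Finally, in the common design take a uniform sign $\epsilon$ and

$$X_i=\frac R{\sqrt2}\zeta_i\{h_1+\epsilon(m+1)^{-\alpha}h_{m+1}\}.$$

The data are independent of $\epsilon$, so the coefficient of $h_{m+1}$ has posterior mean zero. Using the average of the entries of $Y_i$, the oracle explains at least a fraction $R^2/(R^2+2)$ of its variance. The regret is thus at least $cm^{-2\alpha}$. This also covers the case $2J>m$, in which $\rho_{n,m}\lesssim m^{-2\alpha}$. □

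*Proof of Theorem 3.* By Theorem 1, we may assume that $x=n/d$ exceeds a large constant. Put

$$y=x^{r'/(2\alpha)},\qquad q_0=\lceil dy\rceil,\qquad k=\lceil dy^{2\alpha/(4\alpha+1)}\rceil,\qquad \lambda=c_3(q_0/n)^{1/2}.$$

Then $2k\le q_0\le n/16$ and $n\ge32$. The claimed lower bound is of order $q_0^{-2\alpha}\asymp kq_0/(nm)$.

Suppose first that $q<q_0$. Take $X_i=2^{-1/2}R\zeta_i\{h_1+(q+1)^{-\alpha}h_{q+1}\}$. The estimator sets the coefficient of $h_{q+1}$ to zero, whereas the oracle explains a fixed fraction of its variance, as above. The regret is at least $cq_0^{-2\alpha}$.

Suppose next that $q\ge q_0$. For a rank $k$ projection $P$ on the span of $h_1,\ldots,h_{q_0}$, consider the covariance $\lambda P/m$. Since $\lambda k^{2\alpha+1}/m\lesssim c_3$, this belongs to $\mathcal K(\alpha,R)$ when $P=P_k$ and $c_3$ is small. By equivariance, the regret is the same for every $P$. We may therefore average over uniformly distributed $P$.

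Only the first $q_0$ rows of $Z$, denoted by $Z_0$, carry information about $P$. Their columns are $N(0,I+\lambda P)$, and the oracle coefficients are $m^{-1/2}\lambda(1+\lambda)^{-1}PZ_0$. With $\bar P=\mathrm E(P\mid Z_0)$, the regret is at least

$$\frac{\lambda^2}{4nm}\mathrm E\|(P-\bar P)Z_0\|_F^2\ge\frac{\lambda^2}{4nm}\mathrm E\Big[s_{\min}(Z_0)^2\Big\{k-\frac{k^2}{q_0}-\|\bar P-\mathrm EP\|_F^2\Big\}\Big]. \tag{12}$$

The expression in braces is the posterior mean of $\|P-\bar P\|_F^2$, so it is nonnegative.

We use two standard results.

- A function $f$ on $SO(q_0)$ that is 1-Lipschitz in Frobenius norm satisfies $\mathrm Ee^{s(f-\mathrm Ef)}\le e^{Cs^2/q_0}$ under Haar measure (Meckes, 2019, Chapter 5).
- A $q_0\times n$ standard Gaussian matrix has smallest singular value at least $\sqrt n-\sqrt{q_0}-u$ with probability at least $1-e^{-u^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).

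The first gives $\log\mathrm Ee^{\operatorname{tr}A(P-\mathrm EP)}\le C\|A\|_F^2/q_0$ for symmetric $A$. The variational inequality for relative entropy then bounds $\mathrm E\|\bar P-\mathrm EP\|_F^2$ by $C/q_0$ times the mutual information between $P$ and $Z_0$. Comparison with $N(0,I)$ bounds that information by $nk\lambda^2/4$. Thus

$$\mathrm E\|\bar P-\mathrm EP\|_F^2\le Cc_3^2k .$$

For small $c_3$, the expression in braces is at least $k/4$ with probability at least $3/4$. Since $I+\lambda P\succeq I$, the second result gives $s_{\min}(Z_0)^2\ge n/4$ with probability at least $1/2$. Hence (12) is at least $ck\lambda^2/m\asymp q_0^{-2\alpha}$. □

## 5 Discussion

The results support the suggestion of Suarez and Ghosal (2017) that there should be more basis functions than components, and they refine it. In Lemma 5, the leading $d$ components receive $J$ basis functions each, and later components receive progressively fewer. Theorem 3 shows that eigenvalue shrinkage at one common resolution cannot in general replace this allocation. It does not cover a data-dependent resolution, or priors centered at a nonscalar matrix, such as the default prior of Suarez and Ghosal.

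We have assumed Gaussian curves, a known mean and error variance, and $\alpha\ge1$. The last condition excludes Brownian paths. We also make no claim that the posterior can be computed efficiently. It remains open whether a polynomial-time procedure attains these rates adaptively in the independent design.
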